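\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title[Synchronizing degrees for class I neurons]
{The degrees at which regular networks of class I neurons synchronize}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider Katriel's model of identical class I neurons with
excitatory coupling through a smooth positive pulse, on irreducible
networks with $k$ inputs per neuron. We determine the possible sets
$S$ of degrees $k$ at which the synchronized oscillation exists and is
linearly stable: a set occurs for some pulse if and only if the sum of
$k^{-1/2}$, over the places where membership in $S$ changes, is finite.
Every such set is produced by an arbitrarily narrow single peak on a
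constant background, of any Gevrey order greater than $2$, and also by
a symmetric pulse. Pulses of Gevrey order at most $2$ produce exactly
the finite and cofinite sets, and symmetric pulses which increase up
to the firing phase produce only intervals.
\end{abstract}

\maketitle

\section{introduction}

The canonical model of Hoppensteadt and Izhikevich \cite{hi,iz}
describes weakly connected class I neurons by phases which interact
through $\delta$-pulses. Katriel \cite{ka} replaced the
$\delta$-function by a smooth positive $2\pi$-periodic function $P$.
We call any such function a {\bf pulse}. For identical neurons and
identical connections his equations are
\begin{equation}\label{net}
\theta_i'=h(\theta_i)+\sum_{j=1}^n c_{ij}\,w(\theta_i)P(\theta_j),
\qquad 1\leq i\leq n,
\end{equation}
where $n\geq 2$, $c_{ij}\in\{0,1\}$, and $h,w$ are the periodic
functions given on $(-\pi,\pi)$ by
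\begin{equation}\label{can}
h(\theta)=(1-\cos\theta)+(1+\cos\theta)r,\qquad
w(\theta)=2\arctan\Big(\tan\frac{\theta}{2}+s\Big)-\theta .
\end{equation}
A neuron fires at phase $\pi$. In isolation it oscillates when $r>0$
and is excitable when $r<0$. Throughout this paper the coupling is
excitatory: $s>0$.

We assume that the network is {\bf $k$-regular}, meaning that all row
sums of $(c_{ij})$ equal $k$, and {\bf irreducible}, meaning that its
directed graph is strongly connected. A {\bf synchronized oscillation}
is a solution in which all phases coincide and rotate periodically. We
call it {\bf stable} if its $n-1$ nontrivial Floquet multipliers lie
in the open unit disc, and {\bf unstable} if one of them lies outside
the closed disc. Existence and stability depend on the network only
through $k$, so we may define
$$S(P)=\{k\in\Nat:\ \text{a stable synchronized oscillation exists}\},
\qquad \Nat=\{1,2,\dots\}.$$

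The results of \cite{ka} are of two kinds. First, $S(P)$ is empty when
$r\geq0$ and $P$ is symmetric about $\pi$ and increasing on $(0,\pi)$.
Second, all large $k$ behave alike, that is, $S(P)$ is finite or
cofinite, provided that either $P'(\pi)\neq0$, or $P'(\pi)=0$ and a
certain integral $\mu$ is nonzero. There is also a numerical example,
with $r<0$, in which $1\in S(P)$ and $2\notin S(P)$.

In this work we find how far these results can be extended, by
determining all possible sets $S(P)$. For $S\subset\Nat$, let
$\partial S$ consist of those $k\in\Nat$ for which exactly one of
$k,k+1$ belongs to $S$. We call $S$ {\bf admissible} if
\begin{equation}\label{adm}
\sum_{k\in\partial S}\frac{1}{\sqrt{k}}<\infty .
\end{equation}
We prove that, for any $r$ and any $s>0$, the sets $S(P)$ are precisely
the admissible sets. For instance, there is a single-peaked pulse with
which an all-to-all network ($k=n$) has a stable synchronized
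oscillation exactly when the number of neurons is a perfect cube. No
pulse does the same for the perfect squares, the primes, or the even
numbers.

The stability criterion we use was obtained by Goel and Ermentrout
\cite{ge} and extended in \cite{ka2}. The same integral appears in the
work of Oukil, Kessi and Thieullen \cite{okt} on the Winfree model,
where its sign is assumed to be independent of the coupling strength.
Paz\'o and Gallego \cite{pg} found numerically a loss of stability of
full synchrony at strong coupling in a variant of that model, and
Pietras \cite{pi} studied the effect of the width and skewness of the
pulse in a mean-field limit. We know of no earlier restriction on the
spacing of the changes of stability in (\ref{net}), and of no example
with infinitely many changes.

Our tools come from classical function theory. They include Hardy's
uniqueness argument for the Stieltjes moment problem \cite{ha}, and the
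device of multiplying a Blaschke product by a flat outer function, as
in Taylor and Williams \cite{tw}. The special role of Gevrey order $2$
for holomorphic functions is known from the work of Carleson \cite{ca}
and Korenblum \cite{ko}. It also underlies Pavlov's results on the
finiteness of the set of eigenvalues of non-selfadjoint Schr\"odinger
operators (see \cite{bfv}). Our main task is to realize suitable
holomorphic functions {\it exactly} as stability integrals, which
depend nonlinearly on the pulse, under constraints on the shape of the
pulse.

Section \ref{pre} contains preliminaries. In section \ref{many} we
show that (\ref{adm}) is necessary, and that for pulses of Gevrey order
$2$ all large $k$ behave alike, with no nondegeneracy condition. In
section \ref{peak} we show, by means of narrow single-peaked pulses,
that both results are sharp. Section \ref{symm} deals with the theorem
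of \cite{ka} on symmetric pulses. If the condition $r\geq0$ is dropped,
exactly the intervals occur, while if monotonicity is dropped, all
admissible sets occur.

\section{existence and stability of the synchronized oscillation}
\label{pre}

Except in section \ref{symm}, we need only that $h,w$ are
real-analytic and $2\pi$-periodic, with
\begin{equation}\label{hw}
h(\pi)>0,\qquad w>0\ \text{on }(-\pi,\pi),\qquad
w(\pi)=0,\qquad w''(\pi)>0 .
\end{equation}
The functions (\ref{can}) have these properties, since
\begin{equation}\label{arg}
w(\theta)=2\arg\big(2+s\sin\theta+is(1+\cos\theta)\big).
\end{equation}
So does the simplified model, in which $w(\theta)=s(1+\cos\theta)$.

The following is contained in \cite{ka2} (section 2, formula (27) and
theorem 8 of the arXiv version).

\begin{theorem}\label{crit}
A $k$-regular irreducible network (\ref{net}) has a synchronized
oscillation if and only if $h+kwP>0$ everywhere. Its nontrivial Floquet
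multipliers are then $e^{(\lambda-k)\chi(k)}$, where
$$\chi(k)=\int_{-\pi}^{\pi}
\frac{w(\theta)P'(\theta)}{h(\theta)+kw(\theta)P(\theta)}\,d\theta$$
and $\lambda$ runs over the eigenvalues of $(c_{ij})$ other than the
simple eigenvalue $k$. All of these satisfy $\re\lambda<k$.
\end{theorem}

Thus stability means $\chi(k)>0$, and instability means $\chi(k)<0$.
The function
$$V(\theta)=\frac{h(\theta)}{w(\theta)P(\theta)}$$
tends to $+\infty$ at $\pm\pi$. Put $k_*=-\min V$, so that the
oscillation exists exactly when $k>k_*$. Let $\nu$ be the image under
$V$ of the measure $(\log P)'d\theta$. It is a finite signed measure on
$[-k_*,\infty)$ of total mass zero, and
\begin{equation}\label{sti}
\chi(k)=\int_{-\pi}^{\pi}\frac{(\log P)'(\theta)}{k+V(\theta)}\,d\theta
=\int\frac{d\nu(q)}{k+q}.
\end{equation}
This extends $\chi$ holomorphically to
$\mathbb{C}\setminus(-\infty,k_*]$.

A smooth function $f$ is of {\bf Gevrey order $\sigma\geq1$}, written
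$f\in G^\sigma$, if locally $|f^{(j)}|\leq C^{j+1}(j!)^\sigma$ for all
$j$. These classes are closed under products, differentiation,
composition, and inversion of diffeomorphisms (for the last see
\cite{kom}). The class $G^1$ consists of the analytic functions, and
$G^2$ contains the usual bump function $\exp(-1/(1-t^2))$, extended by
zero outside $(-1,1)$. We say that $f$ is {\it flat} at a point if it
vanishes there with all its derivatives. The letters $c,C$ denote
positive constants which may change from line to line.

\section{the case of many connections}
\label{many}

Our main result is

\begin{theorem}\label{main}
Fix $r\in\Real$ and $s>0$ in (\ref{can}), and let $S\subset\Nat$.

\noindent (i) $S=S(P)$ for some pulse $P$ if and only if $S$ is
admissible.

\noindent (ii) For each $\sigma>2$, the same is true with $P$
restricted to $G^\sigma$.

\noindent (iii) For $1\leq\sigma\leq2$, we have $S=S(P)$ for some pulse
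$P\in G^\sigma$ if and only if $S$ is finite or cofinite.
\end{theorem}

Part (iii) is not a consequence of unique continuation for $P$, since
$G^2$ contains bump functions. The `if' parts of theorem \ref{main}
follow from theorems \ref{one} and \ref{open} in the next section. The
`only if' parts follow from

\begin{theorem}\label{nec}
Let $h,w$ be analytic and satisfy (\ref{hw}), and let $P$ be a pulse.

\noindent (i) $S(P)$ is admissible.

\noindent (ii) If $P$ is of class $G^2$ near $\pi$, then either
$\chi\equiv0$, or $k^{m/2}\chi(k)$ has a finite nonzero limit as
$k\to\infty$ for some integer $m$. In particular $S(P)$ is finite or
cofinite.
\end{theorem}

To prove (i) we may assume $\chi\not\equiv0$, as otherwise $S(P)$ is
empty. Write $\nu=\nu_+-\nu_-$ with finite positive measures
$\nu_\pm$, and define
$$f_\pm(z)=\int\frac{z\,d\nu_\pm(q)}{z^2+q+k_*},\qquad \re z>0 .$$
For $a\geq0$ the number $z/(z^2+a)=1/(z+a/z)$ has positive real part,
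so $\re f_\pm\geq0$. Therefore
$$\frac{z\,\chi(k_*+z^2)}{(1+f_+(z))(1+f_-(z))}
=\frac1{1+f_-(z)}-\frac1{1+f_+(z)}$$
is a bounded holomorphic function in the right half-plane, not
identically zero. Its zeros satisfy the Blaschke condition
$\sum\re z/(1+|z|^2)<\infty$ (\cite{ga}, chapter II). If
$k\in\partial S(P)$ and $k>k_*$, then $\chi$ has a zero in $[k,k+1]$,
which gives a positive zero $z\sim\sqrt{k}$. A given zero serves at
most two values of $k$, so (\ref{adm}) follows.

\vspace{0.3cm}
We turn to (ii). By (\ref{hw}), the function
$t=\operatorname{sign}(\theta-\pi)V(\theta)^{-1/2}$ is an increasing
$G^2$ coordinate near $\theta=\pi$. Write $\log P=\ell(t)$ and
$$\psi(t)=\ell'(t)+\ell'(-t).$$
This is an even $G^2$ function. For small $\tau>0$, the part of $\nu$
on $q>\tau^{-2}$ is the image of $\psi(t)dt$, $0<t<\tau$, under
$q=t^{-2}$. With $\epsilon=1/k$ we thus have
$$\chi(k)=A(\epsilon)+
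\epsilon\int_0^\tau\frac{t^2\psi(t)}{\epsilon+t^2}\,dt,$$
where $A$ is analytic at $0$.

Suppose first that $\psi$ is not flat at $0$, so that
$\psi(t)\sim at^{2j}$ with $a\neq0$ and $j\geq0$. The identity
$$\frac{t^2}{\epsilon+t^2}=\sum_{i=0}^{j}\frac{(-\epsilon)^i}{t^{2i}}
+\frac{(-\epsilon)^{j+1}}{t^{2j}(\epsilon+t^2)},$$
with the substitution $t=\sqrt\epsilon\,u$ in the last term, gives
$$\chi(k)=A_1(\epsilon)+
(-1)^{j+1}\Big(\frac{\pi a}{2}+o(1)\Big)\epsilon^{j+3/2},$$
where $A_1$ is analytic at $0$. The half-integer power cannot be
cancelled by $A_1$, so the assertion holds.

Suppose now that $\psi$ is flat at $0$. Taylor's formula gives
$|\psi(t)|\leq C^{j+1}j!\,t^j$ for all $j$, and the choice
$j=\lfloor1/(eCt)\rfloor$ gives $|\psi(t)|\leq Ce^{-c/t}$. Hence
\begin{equation}\label{hardy}
\int e^{c\sqrt{q+k_*}}\,d|\nu|(q)<\infty .
\end{equation}
In particular all moments $M_j=\int q^jd\nu$ exist. If $M_j$ is the
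first nonzero one, then
$$k^{j+1}\chi(k)=\int\frac{k(-q)^j}{k+q}\,d\nu(q)\longrightarrow
(-1)^jM_j,$$
and we are done. If all moments vanish, we follow Hardy \cite{ha}. By
(\ref{hardy}), the function
$f(\xi)=\int\cos(\xi\sqrt{q+k_*})\,d\nu(q)$ is holomorphic in a strip
around the real axis. It is flat at $0$, so it vanishes identically.
Thus
$$z\chi(k_*+z^2)=\int_0^\infty e^{-z\xi}f(\xi)\,d\xi=0
\qquad\forall z>0,$$
which completes the proof of theorem \ref{nec}.

\section{the case of a single-peaked pulse}
\label{peak}

We now show that requiring the pulse to be a narrow spike at the firing
phase imposes no restriction beyond (\ref{adm}).

\begin{theorem}\label{one}
Let $h,w$ be analytic and satisfy (\ref{hw}), and let $p>0$ be a
constant with $h+pw>0$ everywhere. Let $S$ be admissible, $\sigma>2$,
$0<\delta<\pi$ and $M>0$. Then there are a pulse $P\in G^\sigma$ and
numbers $\pi-\delta<\theta_-<\pi<\theta_+<\pi+\delta$ such that:

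\noindent (i) $P'>0$ on $(\theta_-,\pi)$, $P'<0$ on $(\pi,\theta_+)$,
and $P=p$ on the rest of $[0,2\pi]$.

\noindent (ii) $\int_0^{2\pi}(P-p)\,d\theta=M$.

\noindent (iii) The synchronized oscillation exists for every
$k\in\Nat$. It is stable if $k\in S$ and unstable if $k\notin S$.
\end{theorem}

By (\ref{hw}), every sufficiently large $p$ is allowed. In the model
(\ref{can}) with $r\geq0$, every $p>0$ is allowed. Taking $M=1$ and
letting $p,\delta\to0$, we then obtain, for each admissible $S$,
single-peaked pulses which converge weakly to the Dirac pulse of
\cite{iz} and all have $S(P)=S$.

By the results of \cite{ka}, infinitely many changes of stability can
occur only for degenerate pulses, and in our examples $\chi(k)$ decays
faster than any power of $k$. Patterns with finitely many changes, on
the other hand, can be realized robustly:

\begin{theorem}\label{open}
Let $h,w$ be analytic and satisfy (\ref{hw}), and let $S$ be finite or
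cofinite. Then $S(P)=S$ for all $P$ in a nonempty $C^1$-open set of
pulses, and in particular for some trigonometric polynomial.
\end{theorem}

We begin with two lemmas, which will also be used in section
\ref{symm}. Fix an admissible set $S$ and a parameter $R\geq1$. The
function
$$z(k)=\sqrt{1+k/R^2}$$
maps $\Omega=\mathbb{C}\setminus(-\infty,-R^2]$ onto the right
half-plane. For $j\in\partial S$ put $z_j=z(j+\frac12)>1$, and define
$$\Lambda=\sum_{j\in\partial S}\frac1{z_j},\qquad
B(z)=\pm\prod_{j\in\partial S}\frac{z_j-z}{z_j+z},$$
with the plus sign if and only if $1\in S$.

\begin{lemma}\label{bla}
$\Lambda$ is finite, and $\Lambda=o(R)$ as $R\to\infty$. For $k\in\Nat$
and $-\frac12<a<\frac12$, the number $B(z(k+a))$ is positive if
$k\in S$ and negative if $k\notin S$. Moreover
\begin{equation}\label{bb}
|B(z)|\leq\exp\big(3\Lambda\max(0,-\re z)\big)\qquad
\text{for }|\arg z|\leq2\pi/3 .
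\end{equation}
\end{lemma}

Indeed, $\Lambda/R=\sum_{j\in\partial S}(R^2+j+\frac12)^{-1/2}$, which
is finite and tends to zero by (\ref{adm}) and dominated convergence.
So the product converges locally uniformly away from the points $-z_j$,
and its only zeros are simple ones at the $z_j$. This gives the signs.
In the sector we have $|z_j+z|^2\geq\frac34z_j^2$, so (\ref{bb})
follows from
$$\Big|\frac{z_j-z}{z_j+z}\Big|^2=1-\frac{4z_j\re z}{|z_j+z|^2}.$$

\begin{lemma}\label{inv}
Let $f$ be holomorphic in $\Omega$, real on $(-R^2,\infty)$, continuous
up to each side of the cut including its endpoint, and $O(|k|^{-2})$ at
infinity. Then the function $\rho(q)=-\frac1\pi\im f(-q+i0)$ satisfies
$$f(k)=\int_{R^2}^\infty\frac{\rho(q)\,dq}{k+q},\qquad
\int_{R^2}^\infty\rho(q)\,dq=0 .$$
\end{lemma}

The first equality is Cauchy's formula for a contour surrounding the
cut. The second follows on multiplying by $k$ and letting
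$k\to+\infty$. We note that if $f(k)=E(z(k))$, then
\begin{equation}\label{rho}
\rho(q)=\frac{E(-i\xi)-E(i\xi)}{2\pi i},\qquad \xi=\sqrt{q/R^2-1}.
\end{equation}

\vspace{0.3cm}
We now prove theorem \ref{one}. We first construct a function with the
required signs, and then a pulse for which $\chi$ is a positive
multiple of it.

After decreasing $\delta$, we may assume that $h>0$ on
$[\pi-\delta,\pi+\delta]$ and that
$$x(\theta)=\operatorname{sign}(\theta-\pi)\sqrt{w(\theta)/h(\theta)}$$
is analytic there, with $x'>0$. Put $\tau=(R^2-\frac14)^{-1/2}$, and
fix $R$ so large that $[-2\tau/\sqrt p,\,2\tau/\sqrt p]$ lies in the
interior of the range of $x$.

Let $\alpha=2/\sigma\in(0,1)$ and $E(z)=e^{-z^\alpha}B(z)$. Lemma
\ref{inv} applies to $E(z(k))$. Let $\rho$ be the corresponding
density, extended by zero. Choose a nonnegative $\gamma\in G^2$,
supported in $[-\frac14,\frac14]$ and of integral $1$, and set
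$$F(k)=\int E(z(k+a))\gamma(a)\,da
=\int\frac{(\rho*\gamma)(q)}{k+q}\,dq .$$
By lemma \ref{bla}, $F$ is positive on $S$ and negative on
$\Nat\setminus S$. The function
$$\psi(t)=|t|^{-3}(\rho*\gamma)(t^{-2}),\qquad\psi(0)=0,$$
is even, is supported in $[-\tau,\tau]$, and satisfies
\begin{equation}\label{psi}
F(k)=\int_\Real\frac{t^2\psi(t)}{1+kt^2}\,dt,\qquad
\int_\Real\psi(t)\,dt=0 .
\end{equation}

We claim that $\psi\in G^\sigma$. Since $\rho$ is bounded,
$\rho*\gamma\in G^2$, so only the point $t=0$ needs attention. Let
$0<\kappa\leq1$, let $t_0>0$ be small, and consider the complex disc
$|t-t_0|\leq\kappa t_0^{2-\alpha}$. For $|a|\leq\frac14$, formula
(\ref{rho}) continues $\rho(t^{-2}-a)$ to this disc, with
$$\xi=\frac{\sqrt{1-(R^2+a)t^2}}{Rt}.$$
On the disc, $\xi=(1+o(1))/(Rt_0)$ as $t_0\to0$. Hence
$|\arg(\pm i\xi)|\leq2\pi/3$ and
$\re(\pm i\xi)^\alpha\geq c_0t_0^{-\alpha}$, with $c_0>0$ independent
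of $\kappa$. Also $\xi$ is real at $t_0$ and
$|d\xi/dt|\leq2/(Rt_0^2)$, so $|\im\xi|\leq2\kappa t_0^{-\alpha}/R$.
Choose $\kappa$ with $6\Lambda\kappa/R\leq c_0/2$. Then (\ref{bb})
gives $|E(\pm i\xi)|\leq\exp(-c_0t_0^{-\alpha}/2)$, so the continuation
of $\psi$ is bounded on the disc by $C\exp(-ct_0^{-\alpha})$. By
Cauchy's estimates,
$$|\psi^{(j)}(t_0)|\leq
C\,j!\,\kappa^{-j}t_0^{-(2-\alpha)j}e^{-ct_0^{-\alpha}}
\leq C^{j+1}(j!)^{1+(2-\alpha)/\alpha}=C^{j+1}(j!)^\sigma .$$
The middle expression tends to zero with $t_0$. Thus $\psi$ is flat at
$0$ and belongs to $G^\sigma$, as claimed.

By (\ref{psi}), $\varphi(t)=\int_0^t\psi$ is also supported in
$[-\tau,\tau]$. Let $g(t)=\exp(-1/(4\tau^2-t^2))$ for $|t|<2\tau$, and
$g=0$ elsewhere. On $[-\tau,\tau]$ we have $|g'(t)|\geq c|t|$ and
$|\psi(t)|\leq C|t|$. We can therefore fix $\eta>0$ so small that
$$\ell=g+\eta\varphi$$
satisfies $t\ell'(t)<0$ for $0<|t|<2\tau$. In particular $\ell>0$ on
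$(-2\tau,2\tau)$. For $A>0$ define
$$X(t)=p^{-1/2}\,t\,e^{-A\ell(t)/2}.$$
Then
\begin{equation}\label{xp}
X'(t)=p^{-1/2}e^{-A\ell/2}\big(1-\tfrac12At\ell'\big)
\geq p^{-1/2}e^{-A\ell/2}>0,
\end{equation}
so $X$ is a $G^\sigma$ diffeomorphism of $\Real$, equal to $t/\sqrt p$
for $|t|\geq2\tau$. We define the pulse by
\begin{equation}\label{defp}
P(\theta)=p\,e^{A\ell(t)},\qquad t=X^{-1}(x(\theta)),
\end{equation}
for $|\theta-\pi|\leq\delta$, and by $P=p$ on the rest of the circle.
It belongs to $G^\sigma$ and satisfies (i). Since $P\geq p$, the
synchronized oscillation exists for all $k\in\Nat$.

The purpose of this parametrization is that $1/V=x^2P=t^2$, whatever
$\ell$ is. Since $g'$ is odd, (\ref{sti}) and (\ref{psi}) give
\begin{equation}\label{lin}
\chi(k)=A\int_\Real\frac{t^2\ell'(t)}{1+kt^2}\,dt=A\eta F(k),
\end{equation}
which proves (iii) for every $A>0$. Finally, $\int(P-p)\,d\theta$ is
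continuous in $A$ and tends to $0$ as $A\to0$. By (\ref{xp}) it is at
least $c\int\sinh(A\ell(t)/2)\,dt$, with $c$ independent of $A$, so it
tends to infinity with $A$. Some $A$ therefore gives (ii), and theorem
\ref{one} is proved.

\vspace{0.3cm}
To prove theorem \ref{open}, take $A=1$ in (\ref{defp}) and replace
$\ell(t)$ by $\ell(t)-\epsilon tg(t)$, where $\epsilon>0$ if $S$ is
cofinite and $\epsilon<0$ if $S$ is finite. For small $|\epsilon|$ the
map $X$ is still a diffeomorphism, and $h+wP>0$. The first equality in
(\ref{lin}) and an integration by parts give
$$\chi(k)=\eta F(k)+\epsilon\int_\Real\frac{2t^2g(t)}{(1+kt^2)^2}\,dt .$$
The last integral is at least $ck^{-3/2}$, and the two terms have the
same sign for all but finitely many $k\in\Nat$. So for a small fixed
$\epsilon$, $\chi(k)$ has the sign of $F(k)$, and
$|\chi(k)|\geq ck^{-3/2}$, for all $k\in\Nat$.

Since $\int(\log P)'d\theta=0$, we can write
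$$k\chi(k)=-\int_{-\pi}^\pi\frac{h\,(\log P)'}{h+kwP}\,d\theta .$$
Pulses $\widetilde P$ which are $C^1$-close to $P$ satisfy
$h+kw\widetilde P\geq c(1+kw)$ for all $k\geq1$. Their stability
integrals $\widetilde\chi$ therefore obey
$$k|\widetilde\chi(k)-\chi(k)|\leq
C\|\widetilde P-P\|_{C^1}\int_{-\pi}^\pi\frac{d\theta}{1+kw}
\leq C\|\widetilde P-P\|_{C^1}\,k^{-1/2}.$$
Thus all the signs persist in a $C^1$-neighborhood of $P$. This proves
theorem \ref{open}, and completes the proof of theorem \ref{main}.

\section{the case of a symmetric pulse}
\label{symm}

In this section $h,w$ are given by (\ref{can}), with $s>0$, and the
pulse is {\bf symmetric}: $P(\pi+\theta)=P(\pi-\theta)$. Theorem 3 of
\cite{ka} gives $S(P)=\emptyset$ under the two further assumptions that
$r\geq0$ and that $P'>0$ on $(0,\pi)$. We determine what happens when
either one is removed.

\begin{theorem}\label{int}
If $P$ is symmetric and $P'\geq0$ on $(0,\pi)$, then $S(P)$ is either
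empty or a finite or infinite interval of integers, beginning at the
first $k\in\Nat$ for which the synchronized oscillation exists.
Conversely, for any $r<0$ and $s>0$, every interval in $\Nat$,
including the empty one, equals $S(P)$ for a symmetric pulse with
$P'>0$ on $(0,\pi)$.
\end{theorem}

\begin{theorem}\label{sym}
Let $r\in\Real$ and $s>0$, let $p>0$ satisfy $h+pw>0$ everywhere, and
let $S$ be admissible. Then there are symmetric pulses, arbitrarily
close to the constant $p$ in $C^\infty$, for which the synchronized
oscillation exists for every $k\in\Nat$, is stable if $k\in S$, and is
unstable if $k\notin S$.
\end{theorem}

Thus, for symmetric increasing pulses and $r<0$, the loss of stability
found numerically in \cite{ka} can occur at any degree, but further
connections never reverse it. Without monotonicity, symmetry places no
restriction on $S(P)$. The pulses in theorem \ref{sym} are small
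ripples rather than spikes, and we claim only $C^\infty$ regularity for
them.

To prove theorem \ref{int}, put $w_\pm(\theta)=w(\pm\theta)$. Then
$w_->w_+>0$ on $(0,\pi)$, by (\ref{arg}) or by lemma 5 of \cite{ka}.
Pairing $\theta$ with $-\theta$, as is done there, and writing
$\epsilon=1/k$, we get
\begin{equation}\label{fold}
k^2\chi(k)=\int_0^\pi(w_--w_+)P'\,
\frac{-h}{(\epsilon h+w_+P)(\epsilon h+w_-P)}\,d\theta .
\end{equation}
For $k>\max(k_*,0)$ both factors $D_\pm=\epsilon h+w_\pm P$ are
positive, and the derivative of the fraction with respect to $\epsilon$
is
$$\frac{h^2(D_++D_-)}{D_+^2D_-^2},$$
which is positive except at the zeros of $h$. So $k^2\chi(k)$ is
strictly decreasing in $k$, unless $P$ is constant, in which case
$S(P)=\emptyset$. This proves the first assertion.

Let now $r<0$, so that $k_*>0$ and $h$ takes both signs on $(0,\pi)$.
Near $\pi$ we have $h>0$, $w_\pm\geq c(\pi-\theta)^2$,
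$w_--w_+=O((\pi-\theta)^3)$ and $P'=O(\pi-\theta)$. Hence, as
$k\to\infty$, the integral (\ref{fold}) converges to its value $\mu$ at
$\epsilon=0$, and $\mu$ depends continuously on the symmetric pulse $P$
in the $C^2$ norm.

Fix $k_1\in\Nat$, and normalize each pulse by the positive factor which
makes $k_*=k_1-\frac12$. Take nonconstant symmetric pulses $P_0,P_1$,
nondecreasing on $(0,\pi)$, with derivatives supported in $\{h<0\}$ and
$\{h>0\}$ respectively. By (\ref{fold}), $\mu>0$ for $P_0$ and
$\chi(k_1)<0$ for $P_1$. Subtracting a small positive multiple of
$\cos\theta$ and normalizing again, we keep these inequalities and
obtain $P_0',P_1'>0$ on $(0,\pi)$. Then $S(P_0)=\{k\geq k_1\}$ and
$S(P_1)=\emptyset$. For any integer $k_2\geq k_1$, the intermediate
value theorem gives a normalized convex combination of $P_0$ and $P_1$
with $\chi(k_2+\frac12)=0$. For this pulse $S(P)=\{k_1,\dots,k_2\}$,
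and theorem \ref{int} is proved.

\vspace{0.3cm}
We turn to theorem \ref{sym}. The two sides of the pulse can no longer
be chosen independently, and prescribing $\nu$ leads to a difference
equation for $P$. We solve this equation starting from $\theta=\pi$ and
then cut the solution off. The error caused by the cutoff is absorbed,
by a fixed point argument, into a positive factor multiplying $\chi$.

\vspace{0.2cm}\noindent
{\it Step 1: the reflection.} Put $u=\tan(\theta/2)$. For large $|u|$
we have $h=2(u^2+r)/(1+u^2)$ and $w=2\arctan(s/(1+su+u^2))$, so
$$\frac{h}{pw}=Y(u)^2,\qquad Y(u)=\frac{u+s/2+O(1/u)}{\sqrt{ps}},$$
with $Y$ holomorphic and univalent for large $|u|$. We use
$y=\sqrt{h/(pw)}=Y(u)$ as a coordinate to the left of $\pi$. At the
reflected point $2\pi-\theta$, the value of $\sqrt{h/(pw)}$ is
$$T(y)=-Y(-Y^{-1}(y))=y-\omega+O(1/y),\qquad\omega=\sqrt{s/p}>0 .$$

Let $U=T^{-1}$. We recall the construction of a Fatou coordinate for
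$U$ (see \cite{mi}, \S10). In a half-plane $\re y>R_0$ we have
$\re U(y)\geq\re y+\omega/2$ and $U'(y)=1+O(y^{-2})$. So the product
$D(y)=\prod_{j\geq0}U'(U^j(y))$ converges, $D(y)=1+O(1/\re y)$, and
$D(U(y))U'(y)=D(y)$. Let $\zeta$ be a primitive of $D/\omega$ which is
real on the real axis. Then $\zeta\circ U-\zeta$ is constant, and
letting $y\to+\infty$ we find
$$\zeta(U(y))=\zeta(y)+1 .$$
We take $R_0$ so large that $|D-1|\leq\frac12$. Then
\begin{equation}\label{imz}
\im\zeta(y)\geq\frac{\im y}{2\omega}\qquad\text{for }\im y\geq0,
\end{equation}
and the derivatives of $\zeta$ of every positive order are bounded on
$[R_0+1,\infty)$.

\vspace{0.2cm}\noindent
{\it Step 2: a family of functions with the required signs.} In this
step and the next, $R$ is large and constants do not depend on $R$.
With $z(k)$, $B$ and $\Lambda$ as in lemma \ref{bla}, set
$$a=\frac{\pi}{2\omega},\qquad
N=\Big\lfloor\frac{aR}{32}\Big\rfloor,\qquad
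E(z)=z^Ne^{-z^{1/2}-z^{-1/2}}B(z),\qquad F(k)=E(z(k)).$$
Then $F$ is positive on $S$ and negative on $\Nat\setminus S$. Let
$J=[R^2/16,R^2/4]$. For $q\in J$ we have
$\sqrt3/2\leq z(-q)\leq\sqrt{15}/4$, so the factor of $B(z(-q))$ with
index $j$ is at least $e^{-C/z_j}$. As $\Lambda=o(R)$, for large $R$
$$|F(-q)|\geq(\sqrt3/2)^Ne^{-3-C\Lambda}\geq2^{-N}
\qquad\forall q\in J .$$

Let $\mathcal M$ be the set of real measures $\lambda$ on $J$ with
$\lambda(J)=0$ and total variation at most $2^{-N}$. It is convex, and
it is compact and metrizable in the weak-$*$ topology. For
$\lambda\in\mathcal M$ put
$$m_\lambda(k)=1+\int_J\frac{d\lambda(q)}{F(-q)(k+q)}.$$
Then $|m_\lambda(k)-1|\leq1/\operatorname{dist}(k,-J)$, so
\begin{equation}\label{m}
|m_\lambda(k)-1|\leq\tfrac12\qquad
\text{if }k\geq0\ \text{ or }\ \re k\leq-R^2 .
\end{equation}
It thus suffices to find a symmetric pulse close to $p$ with
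$\chi=\eta\,m_\lambda F$, for some $\eta>0$ and
$\lambda\in\mathcal M$.

The function
$$m_\lambda(k)F(k)-\int_J\frac{d\lambda(q)}{k+q}
=F(k)+\int_J\frac{F(k)-F(-q)}{k+q}\,\frac{d\lambda(q)}{F(-q)}$$
is holomorphic in $\Omega$, and it is $O(|k|^{-2})$ because
$\lambda(J)=0$. Lemma \ref{inv}, with $q=v^2$, gives
\begin{equation}\label{rep}
m_\lambda(k)F(k)=\int_J\frac{d\lambda(q)}{k+q}
+\int_R^\infty\frac{\Phi'(v)\,dv}{k+v^2},
\end{equation}
where $\Phi=\Phi_\lambda$ vanishes for $v\leq R$ and at $+\infty$, and
\begin{equation}\label{phi}
\Phi'(v)=v\,m_\lambda(-v^2)\frac{E(-i\xi)-E(i\xi)}{\pi i},\qquad
\xi=\sqrt{v^2/R^2-1},\quad v>R .
\end{equation}
This formula continues $\Phi'$ to the sector $v=R(1+xe^{i\beta})$,
$x>0$, $|\beta|\leq\pi/6$. In the sector, $\re v^2\geq R^2$,
$|\arg\xi|\leq\pi/6$ and $|\xi|^2\leq x(2+x)$. By (\ref{bb}) and
(\ref{m}),
\begin{equation}\label{pb}
|\Phi'(v)|\leq|v||\xi|^N\exp\big(3\Lambda|\im\xi|
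-\tfrac12|\xi|^{1/2}-\tfrac12|\xi|^{-1/2}\big).
\end{equation}
Apply Cauchy's estimates on discs centered at real points $v$, of
radius $(v-R)/2$ for $v$ near $R$ and of radius $1$ for large $v$. They
show that $\Phi$ is smooth on $\Real$, and that $\Phi$ and all its
derivatives are {\it rapidly decreasing}, that is, $O(v^{-M})$ for
every $M$. For fixed $R$ these bounds are uniform in
$\lambda\in\mathcal M$.

\vspace{0.2cm}\noindent
{\it Step 3: the linearized difference equation.} For $y\geq R/5$, the
function
$$\ell_0(y)=\sum_{j\geq0}\Phi(U^j(y))$$
solves $\ell_0-\ell_0\circ U=\Phi$. We claim that, for large $R$ and
all $\lambda\in\mathcal M$,
\begin{equation}\label{small}
|\ell_0'(y)|\leq\frac3\omega\,3^{-N}\qquad\text{for }R/5\leq y\leq R .
\end{equation}
In this range $\ell_0(y)=\Pi(\zeta(y))$, where $\Pi$ is the sum of all
integer translates of $\Phi\circ\zeta^{-1}$, extended by zero to the
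left. The $1$-periodic function $\Pi'$ has mean zero, and its other
Fourier coefficients are the numbers
$$d_j=\int_R^\infty\Phi'(v)e^{2\pi ij\zeta(v)}\,dv,\qquad j\geq1,$$
and their conjugates.

We rotate the path of integration to the ray $v=R(1+xe^{i\pi/6})$. The
large arcs contribute nothing in the limit, by (\ref{imz}) and
(\ref{pb}), because $|\im\xi|\leq1+\im v/R$ on them and
$\Lambda=o(R)$. On the ray, $|e^{2\pi ij\zeta(v)}|\leq e^{-ajRx}$.
Hence
$$|d_j|\leq R^2\int_0^\infty(1+x)\big(x(2+x)\big)^{N/2}
e^{3\Lambda(1+x)-ajRx}\,dx .$$
We have $1+x\leq e^x$ and $2+x\leq2e^{x/2}$. For large $R$ we also have
$1+N/4+3\Lambda\leq aR/2$ and $\Gamma(N/2+1)\leq(N/2)^{N/2}$. Thus
\begin{align*}
|d_j|&\leq R^2e^{3\Lambda}\int_0^\infty(2x)^{N/2}e^{-ajRx/2}\,dx\\
&\leq\frac{2R}{a}e^{3\Lambda}\Big(\frac{2N}{ajR}\Big)^{N/2}
\leq\frac{2R}{a}e^{3\Lambda}\,4^{-N}j^{-N/2}.
\end{align*}
Using $\Lambda=o(R)$ once more, we get $\sum_{j\geq1}|d_j|\leq3^{-N}$
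for large $R$. Since $|\zeta'|\leq3/(2\omega)$, this proves
(\ref{small}).

We now fix $R$ so large that all of the above holds, that
$R/5>R_0+1$, and that
\begin{equation}\label{fixr}
T(3R/10)>R/4,\qquad\frac{8R}{\omega}\,3^{-N}\leq2^{-N}.
\end{equation}
From here on constants may depend on $R$, but not on $\lambda$ or on
the small parameter $\eta$.

\vspace{0.2cm}\noindent
{\it Step 4: the nonlinear difference equation.} For $y\geq R/5$,
$|L|\leq2$ and small $\eta\geq0$, consider the map
$$\Psi(y,L)=\Big(U\big(ye^{-\eta\Phi(v)/2}\big),\ L-\eta\Phi(v)\Big),
\qquad v=ye^{-L/2}.$$
In the coordinates $(\zeta,L)$ it has the form
$$(\zeta,L)\mapsto(\zeta+1,L)+\eta Z(\zeta,L,\eta),$$
where $Z$ and all its partial derivatives are rapidly decreasing in
$\zeta$, uniformly in $L,\eta,\lambda$. Hence, for small $\eta$, an
orbit starting with $|L|\leq1$ is defined for all $j\geq0$ and
satisfies $(\zeta_j,L_j)=(\zeta+j,L)+O(\eta)$ uniformly in $j$.

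Each partial derivative $W_j$ of positive order of $(\zeta_j,L_j)$ with
respect to $(\zeta,L,\eta)$ obeys a recursion
$$W_{j+1}=\big(I+\eta\,\partial_{(\zeta,L)}Z(\zeta_j,L_j,\eta)\big)W_j+Q_j .$$
Here $Q_j$ is a finite sum of terms, each of which is $Z$ or a
derivative of $Z$ at $(\zeta_j,L_j,\eta)$, multiplied by a polynomial
in $\eta$ and in derivatives of $(\zeta_j,L_j)$ of lower positive
order. The factors coming from $Z$ are summable in $j$. By induction on
the order and the discrete Gronwall inequality, each $W_j$ is bounded
uniformly in $j$, in the initial point, and in $\eta,\lambda$.

Let $v_j$ be the value of $v$ at the $j$-th point of the orbit. It
follows that
$$K(y,L,\eta)=\sum_{j\geq0}\Phi(v_j)$$
is smooth, and that $K$ and all its derivatives are rapidly decreasing
in $y$, uniformly in $L,\eta,\lambda$. Also $K(y,0,0)=\ell_0(y)$, and
$$\lim_{j\to\infty}L_j=L-\eta K(y,L,\eta).$$
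For small $\eta$, the equation $L=\eta K(y,L,\eta)$ has a unique
solution $L=\ell(y)$ in $[-1,1]$. By the implicit function theorem
$\ell$ is smooth, $\ell/\eta$ and all its derivatives are rapidly
decreasing with uniform bounds, and $\ell=\eta\ell_0+O(\eta^2)$ in the
$C^1$ norm. By (\ref{small}), for small $\eta>0$,
\begin{equation}\label{small2}
|\ell'(y)|\leq\frac{4\eta}{\omega}\,3^{-N}\qquad
\text{for }R/5\leq y\leq R .
\end{equation}

The graph of $\ell$ consists of the points with $|L|\leq1$ whose orbits
have $L_j\to0$, so $\Psi$ maps it into itself. That is,
$\Psi(y,\ell(y))=(y_1,\ell(y_1))$ with $y_1>y$. By the definition of
$\Psi$,
\begin{equation}\label{pair}
T(y_1)e^{-\ell(y_1)/2}=ye^{-\ell(y)/2}=v,\qquad
\ell(y)-\ell(y_1)=\eta\Phi(v).
\end{equation}

\vspace{0.2cm}\noindent
{\it Step 5: the pulse.} Fix a smooth function $\gamma$ with values in
$[0,1]$, equal to $0$ for $y\leq3R/10$ and to $1$ for $y\geq2R/5$.
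Define $\widetilde\ell$ by $\widetilde\ell\,'=\gamma\ell'$, with
$\widetilde\ell=\ell$ for $y\geq2R/5$. At a point $\theta<\pi$ with
coordinate $y\geq R/5$, set
$$P(\theta)=P(2\pi-\theta)=p\,e^{\widetilde\ell(y)}.$$
Put $P(\pi)=p$, and extend $P$ to the rest of the circle by its
constant value near $y=R/5$. By the rapid decrease of $\ell$ and its
derivatives, $P$ is a smooth symmetric pulse, and $P\to p$ in
$C^\infty$ as $\eta\to0$, uniformly in $\lambda$. In particular
$h+kwP>0$ for all $k\geq1$ when $\eta$ is small.

At $\theta$ and at $2\pi-\theta$, the function $\sqrt V$ takes the
values
$$ye^{-\widetilde\ell(y)/2}\qquad\text{and}\qquad
T(y)e^{-\widetilde\ell(y)/2}.$$
For small $\eta$ both have positive derivative in $y$. We can therefore
write $\log(P/p)$ as a function $L_+(v)$ of $v=\sqrt V$ to the left of
$\pi$, and as a function $L_-(v)$ to the right of $\pi$. We extend both
as constants to small $v$. Since $v$ increases with $\theta$ on the
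left and decreases on the right, (\ref{sti}) becomes
$$\chi(k)=\int_0^\infty\frac{L_+'(v)-L_-'(v)}{k+v^2}\,dv .$$
Let $\eta$ be small. For $v\leq R/4$ the functions $L_\pm$ equal the
same constant, by the first inequality in (\ref{fixr}). For $v\geq R/2$
the cutoff plays no role, and (\ref{pair}) gives $L_+-L_-=\eta\Phi$.
Hence
\begin{equation}\label{fin}
\chi(k)=\eta\int_J\frac{d\lambda^*(q)}{k+q}
+\eta\int_R^\infty\frac{\Phi'(v)\,dv}{k+v^2},
\end{equation}
where $\lambda^*$ is the image under $q=v^2$ of the measure
$\eta^{-1}(L_+'-L_-')\,dv$ on $[R/4,R/2]$.

The function $L_+-L_-$ vanishes at both ends of this interval, so
$\lambda^*(J)=0$. On both sides of $\pi$ the interval corresponds to
values $y\leq R$. So by (\ref{small2}) and (\ref{fixr}), the total
variation of $\lambda^*$ is at most
$$\frac2\eta\int_{R/5}^R|\ell'(y)|\,dy
\leq\frac{8R}{\omega}\,3^{-N}\leq2^{-N}.$$
Thus, for each sufficiently small $\eta>0$, the map
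$\lambda\mapsto\lambda^*$ sends $\mathcal M$ into itself.

This map is continuous. Indeed, weak-$*$ convergence of a sequence of
measures $\lambda$ implies locally uniform convergence of $m_\lambda$
away from $-J$. By (\ref{phi}), the functions $\Phi_\lambda$ then
converge locally uniformly with all derivatives. By the uniform bounds
of step 4, so do $K$, $\ell$ and $L_\pm$. So the measures $\lambda^*$
converge in total variation.

The Schauder--Tychonoff theorem now gives $\lambda\in\mathcal M$ with
$\lambda^*=\lambda$. For the corresponding pulse, (\ref{rep}) and
(\ref{fin}) yield $\chi=\eta\,m_\lambda F$. By (\ref{m}), $\chi$ is
positive on $S$ and negative on $\Nat\setminus S$, and theorem
\ref{sym} is proved.

\vspace{0.3cm}
We end with a comment on the simplified response
$w(\theta)=s(1+\cos\theta)$. Theorems \ref{nec}, \ref{one} and
\ref{open}, and hence theorem \ref{main}, hold for it without change.
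Theorem \ref{sym} does not, since in that model $\chi\equiv0$ for every
symmetric pulse, as observed in \cite{ka}. In our proof the difference
enters through the shift $\omega$, which is positive for (\ref{can})
and zero for the simplified response.

\end{document}
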